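# The Oracle Complexity of Projection on Compiled Decision Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent over a decision set $\mathcal S\subseteq\{0,1\}^d$ must project points onto $\mathrm{conv}(\mathcal S)$ and decompose them into solutions. For sets compiled into `dDNNF` circuits, Koriche (2018) proposed to do this to accuracy $\epsilon$ with $O(d^2\log(d/\epsilon))$ calls to a linear optimization oracle. We study how far this count can be lowered by randomized algorithms that access $\mathcal S$ only through linear optimization, exponential-family sampling and model checking. For $2^{-\sqrt d}\le\epsilon\le d^{-5}$, one Euclidean projection requires
$$\Omega\!\left(\frac{d\log(1/\epsilon)}{\log\log_d(1/\epsilon)}\right)$$
calls, even when $\mathcal S$ has a circuit of size $O(d^3)$. A standard cutting-plane argument uses $O(d\log(1/\epsilon))$ calls. The complexity is therefore $\Theta(d\log d)$ for $\epsilon=d^{-k}$ with fixed $k\ge5$, and it is $\Omega(d^{3/2}/\log d)$ at the other end of the range. To our knowledge, these are the first superlinear lower bounds for 0/1 polytopes that hold for all algorithms using a linear optimization oracle.

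## 1. Introduction

In a combinatorial prediction game, a learner repeatedly picks a solution from a set $\mathcal S\subseteq\{0,1\}^d$ and pays a linear loss. Mirror descent attains the optimal worst-case regret in such games (Audibert et al., 2014). Its expensive step is to project a point onto $\mathrm{conv}(\mathcal S)$ and write the result as a mixture of solutions.

Koriche (2018) addresses this step through knowledge compilation. Once $\mathcal S$ is represented by a deterministic decomposable negation normal form (`dDNNF`) circuit, model checking, linear optimization and sampling all take linear time. These routines are then used as oracles. Lemma 1 of that paper bounds the cost of an $\epsilon$-accurate Euclidean projection by $O(d^2\log(d/\epsilon))$ optimization calls.

How many calls are needed? For general convex bodies the answer is of order $d\log(1/\epsilon)$, but compiled sets might be much easier. Their vertices carry one bit per coordinate, they have short descriptions, and they come with a sampler. Since $d+1$ solutions always suffice to express the projection, one could hope for roughly $d$ calls, with the accuracy costing at most an additive term. We show that dimension and precision must be paid for multiplicatively.

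**Related Work.** The equivalence of optimization and separation is due to Grötschel et al. (1988). Cutting-plane methods realize it with $O(d\log(d/\epsilon))$ calls (see Lee et al., 2015). The matching lower bound for general convex problems goes back to Nemirovski & Yudin (1983), and Braun et al. (2017) prove a randomized version by a reduction from string guessing. These are the closest antecedents of our result, and we borrow their idea of hiding one bit string per dimension. Their instances use real coefficients on many geometric scales.

For 0/1 polytopes, the bounds we know are linear in $d$ and come from sparsity arguments on the simplex (Jaggi, 2013; Lan, 2013; Garber, 2020). Recent linear-oracle lower bounds for other convex sets also let the dimension grow with the number of calls (Grimmer & Liu, 2026; Pokutta, 2026; Weibel et al., 2026). Poor condition numbers (Rademacher & Shu, 2020) and long runs of Wolfe's method (Disser & Mosis, 2026) concern particular algorithms.

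Superlinear bounds are known for other oracles. Learning a halfspace of the cube takes $\Omega(d^2)$ adversarial counterexamples (Maass & Turán, 1994), and deterministic submodular minimization takes $\Omega(d\log d)$ evaluations (Chakrabarty et al., 2022). An optimization oracle leaves the adversary less freedom, since any given solution is the unique optimum of some query.

**Our Results.** Write $\log$ for the binary logarithm, and let
$$\Lambda(\delta)=\frac{d\log(1/\delta)}{\log\log_d(1/\delta)}.$$
For $2^{-\sqrt d}\le\delta\le d^{-2}$, we prove that $\Omega(\Lambda(\delta))$ calls are needed to tell whether a given point lies in $\mathrm{conv}(\mathcal S)$ or at distance at least $\delta$ from it (Theorem 1). This holds for randomized algorithms using all three oracles, on sets with circuits of size $O(d^3)$. Lower bounds for projection and for decomposition follow (Corollary 1). Table 1 summarizes the Euclidean case.

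| Accuracy $\epsilon$ | Koriche (2018) | Cutting planes | Lower bound |
|---|---|---|---|
| $d^{-k}$, fixed $k\ge5$ | $O(d^2\log d)$ | $O(d\log d)$ | $\Omega(d\log d)$ |
| $2^{-\sqrt d}\le\epsilon\le d^{-5}$ | $O(d^2\log\frac1\epsilon)$ | $O(d\log\frac1\epsilon)$ | $\Omega(\Lambda(\epsilon))$ |
| $2^{-\sqrt d}$ | $O(d^{5/2})$ | $O(d^{3/2})$ | $\Omega(d^{3/2}/\log d)$ |

Table 1: Oracle calls for one Euclidean projection.

The construction hides $\Theta(d)$ bit strings, whose prefixes are spelled out by solutions in unary. Solutions with longer prefixes have more coordinates frozen to secret values, which stops a query from singling them out. An affine plane lets all strings share their coordinates. As a result, a query reveals only $O(1)$ bits of the strings on average.

The bounds concern a single projection, started without knowledge of $\mathcal S$. They do not apply to algorithms that inspect the circuit, or to costs amortized over many rounds.

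## 2. Projection via Inference Oracles

As in Koriche (2018), there are $n$ binary attributes and $d=2n$ literals. We identify an assignment $x\in\{\pm1\}^n$ with the solution $\left(\frac{1+x}{2},\frac{1-x}{2}\right)\in\{0,1\}^d$. This affine map divides distances by $\sqrt2$.

A circuit in negation normal form is a `dDNNF` if the children of each and-node use disjoint attributes and the children of each or-node have disjoint models. It is *smooth* if the children of each or-node use the same attributes (Darwiche & Marquis, 2002).

### 2.1. The Oracles

An *oracle algorithm* is a randomized procedure with unlimited computing power that learns about a nonempty set $\mathcal S$ through three kinds of calls.

- **Model checking:** given a solution $s$, report whether $s\in\mathcal S$.
- **Optimization:** given $u\in\mathbb R^d$, return the lexicographically first minimizer of $\langle u,s\rangle$ over $\mathcal S$.
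- **Sampling:** given $u\in\mathbb R^d$, return $s\in\mathcal S$ with probability proportional to $e^{\langle u,s\rangle}$.

Its cost is its worst-case number of calls. The sampler does not return its exact normalizing constant, since one such real number can encode all of $\mathcal S$.

**Proposition 1.** One sampling call can simulate an optimization or model checking call, with arbitrarily small error probability, uniformly over $\mathcal S$.

*Proof.* Order the cube by $\langle u,\cdot\rangle$, breaking ties lexicographically. A small perturbation $u'$ of $u$ induces this order without ties. Sampling with $-Mu'$ returns the first element of $\mathcal S$ with probability tending to one as $M\to\infty$. The convergence is uniform because there are finitely many sets $\mathcal S$. Finally, a solution $s$ belongs to $\mathcal S$ exactly when optimization with $u=-s$ returns $s$. ☐

### 2.2. Cutting Planes

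Let $B_F$ be the Bregman divergence of a convex regularizer $F$. An *$\epsilon$-projection* of $q$ is a point $p\in\mathrm{conv}(\mathcal S)$ for which $B_F(p,q)$ is within $\epsilon$ of its minimum over $\mathrm{conv}(\mathcal S)$.

Koriche's bound invokes a theorem of Garber & Meshi (2016) about polytopes of the form $\{p\ge0:Ap=b\}$. In general, $\mathrm{conv}(\mathcal S)$ takes that form only after lifting. We do not rely on this step, as the following standard argument gives a smaller count.

**Proposition 2.** If $\nabla F$ is $\beta$-Lipschitz on $[0,1]^d$ and $\epsilon<\beta d$, then an $\epsilon$-projection and a convex decomposition of it can be found with $\lceil3d\ln(\beta d/\epsilon)\rceil$ optimization calls.

*Proof.* Put $f=B_F(\cdot,q)$. For nonempty $A\subseteq\mathcal S$, consider the concave function
$$\psi_A(u)=\min_{s\in A}\langle u,s\rangle+\min_{p\in[0,1]^d}\big(f(p)-\langle u,p\rangle\big).$$
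If $p_A$ minimizes $f$ on $\mathrm{conv}(A)$, then $\psi_A\le f(p_A)$, with equality at $u=\nabla f(p_A)$. This point lies in the ball of radius $\beta\sqrt d/2$ around $\nabla f(\frac12,\dots,\frac12)$. Since $\psi_A$ is $\sqrt d$-Lipschitz, it varies by at most $\beta d$ on that ball.

For a concave function with variation $V$ on a convex body in $\mathbb R^d$, the center-of-gravity method comes within $V(1-1/e)^{N/d}$ of the maximum after $N$ value and supergradient evaluations (Bubeck, 2015, Theorem 2.1). Run it on $\psi_{\mathcal S}$, using one optimization call per evaluation. Let $u_1,\dots,u_N$ be the queries and $A$ the set of answers.

The same run is valid for $\psi_A$. Hence, for the stated $N$,
$$f(p_A)\le\max_k\psi_A(u_k)+\epsilon=\max_k\psi_{\mathcal S}(u_k)+\epsilon\le f(p_{\mathcal S})+\epsilon.$$
Computing and decomposing $p_A$ takes no further calls. ☐

## 3. Hard Decision Sets via Affine Planes

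Let $h$ be the largest power of two with $5h^2\le n$, and put $P=h+2$. Thus $h^2>d/40$ and $P$ is even. The construction has two integer parameters, $L\ge1$ and $K\ge2$. Set $Q=2K+1$ and $\rho_{L+1}=2$. For $\ell=L,\dots,1$, define
$$g_\ell=2+2\lfloor\rho_{\ell+1}/K\rfloor,\qquad \rho_\ell=\rho_{\ell+1}+g_\ell.$$
These numbers are even, $g_\ell$ is nonincreasing in $\ell$, and $\rho_\ell\le(K/2+1)g_\ell\le Kg_\ell$. We assume that
$$220\rho_1+500L\log h\le h/16.\tag{1}$$
In particular, $L<h$, $2\rho_1\le P/8$ and $h\ge8000$.

### 3.1. Attributes and Blocks

The affine plane over $\mathbb F_h$ has $h^2$ points and $h^2+h$ lines. We use one attribute per point, two attributes per line, and one attribute per pair $(j,a)\in[L]\times[P]$. This takes at most $5h^2$ attributes. The remaining ones are padding.

Fix a point $i$. We define vectors $e^i_{j,a}\in\{0,\pm1\}^n$, called *blocks*, for $0\le j\le L$ and $a\in[P]$.

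- For $j\ge1$, the block $e^i_{j,a}$ is the unit vector of attribute $(j,a)$.
- For $a\le h+1$, take the $a$-th line through $i$. The block $e^i_{0,a}$ equals $+1$ on the two attributes of this line, $-1$ on its points other than $i$, and $0$ elsewhere.
- The block $e^i_{0,P}$ is the unit vector of the point $i$.

The lines through $i$ partition the other points. So the blocks have disjoint supports, and they cover all attributes except the padding and those of the lines missing $i$.

A *filler* for $i$ is a vector that gives opposite signs to the two attributes of each line missing $i$, gives arbitrary signs to the padding, and vanishes elsewhere. For a real matrix $\sigma$ with rows $0,\dots,L$ and $P$ columns, put
$$X_i(\sigma)=\sum_{j,a}\sigma_{j,a}\,e^i_{j,a}.$$
If $\sigma$ is a sign matrix and $y$ is a filler, then $x=X_i(\sigma)+y$ belongs to $\{\pm1\}^n$. The assignment $x$ determines $i$, which is the common point of the lines whose two attributes agree. It then determines $\sigma$ and $y$. The vector $v=(v_0,\dots,v_L)$ of row sums of $\sigma$ is called its *profile*.

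### 3.2. Strings and Locks

Let $z\in\{\pm1\}^\ell$ with $1\le\ell\le L$, and put $z_0=1$. Let $V(z)$ be the set of even integer vectors $v$ such that, for some $\theta\in\{\pm1\}$,
$$v_j=\theta\rho_\ell z_j\quad(0\le j<\ell),\qquad v_\ell=\theta\rho_\ell z_\ell-g_\ell,\qquad |v_j|\le\rho_\ell\quad(j>\ell).\tag{2}$$

A *lock* is a column together with a sign. A row *obeys* the lock if it has that sign in that column. Independently for each point $i$ and row $j$, draw a sequence of locks by listing the columns in uniformly random order, with independent uniform signs.

Cut an initial segment of each sequence into *batches* $1,\dots,L-1$, where batch $\ell$ has
$$\Delta_\ell=220g_\ell+500\log h$$
locks. By (1), a row has at most $P/16$ locks in its batches. Hence every even row sum in $[-P/8,P/8]$ can be attained while obeying them all.

For $z$ of length $\ell$, let $\mathcal S_i(z)$ consist of all assignments $X_i(\sigma)+y$ such that $\sigma$ has profile in $V(z)$ and each row obeys its batches $1,\dots,\ell-1$.

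Now draw an independent uniform string $b_i\in\{\pm1\}^L$ for every point $i$. Define the *pieces*
$$\mathcal S_{i,\ell}=\mathcal S_i(b_{i,1},\dots,b_{i,\ell}),\qquad1\le\ell\le L.$$
Let the piece $\mathcal S_{i,0}$ consist of all assignments $X_i(\sigma)+y$ with profile $0$, with no locks imposed. There are two kinds of instances.

- The *negative instance* $\mathcal S^-$ is the union of all pieces.
- The *positive instance* $\mathcal S^+$ is obtained by drawing an independent uniform point $i^*$ and enlarging the piece $\mathcal S_{i^*,L}$ to include both values of the last bit.

In both instances the pieces are disjoint, since an assignment determines $i$ and $|v_0|$ determines $\ell$.

**Proposition 3.** Both instances have smooth `dDNNF` circuits of size $O(d^3)$.

*Proof.* Split the pieces according to $\theta$, and the enlarged piece also according to its last bit. This gives $O(Lh^2)$ disjoint sets. Each is a product of constraints on disjoint attributes: one per row, one per line missing $i$, and one per padding attribute.

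A row constraint is checked by an ordered decision diagram that reads the blocks in turn, remembering the current sign and the running sum. Its width is $O(h)$. So each product has a smooth `dDNNF` circuit of size $O(hn)$. Their disjunction is deterministic and smooth, and has size $O(Lh^3n)=O(d^3)$. ☐

### 3.3. The Target Point

In sign coordinates, let $q$ equal $2/(3P)$ on the attributes $(L,a)$ and $0$ elsewhere. It does not depend on the strings, the locks or $i^*$.

**Lemma 1.** For every outcome of the random choices, $q\in\mathrm{conv}(\mathcal S^+)$. In literal coordinates, the distance from $q$ to $\mathrm{conv}(\mathcal S^-)$ is at least $Q^{-L}/d$.

*Proof.* For the first claim, let $i=i^*$. Fillers are closed under negation, so $\mathrm{conv}(\mathcal S^+)$ contains $X_i(\sigma)$ for every matrix $\sigma$ occurring in a piece of $i$.

Take two matrices from the enlarged piece, one with $\theta=z_L=1$ and one with $\theta=z_L=-1$. Since $\rho_L-g_L=2$, their average $\bar\sigma$ has profile $(0,\dots,0,2)$. Let $E$ equal $2/P$ in row $L$ and $0$ elsewhere. The matrix $(E-\bar\sigma)/2$ has zero row sums and entries in $[-1,1]$. As $P$ is even, it is a convex combination of sign matrices with profile $0$. Therefore
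$$q=X_i(E/3)=\tfrac13X_i(\bar\sigma)+\tfrac23X_i\big((E-\bar\sigma)/2\big)\in\mathrm{conv}(\mathcal S^+).$$

For the second claim, put $c_i=-\sum_{j=1}^Lb_{i,j}Q^{-j}$. Let $r^*\in\mathbb R^n$ equal

- $Q^{-j}$ on each attribute $(j,a)$,
- $c_i$ on each point $i$,
- $\frac12\sum_{i\in\lambda}c_i$ on both attributes of each line $\lambda$,
- $0$ on the padding.

Then $r^*$ is orthogonal to every filler, and $\langle r^*,e^i_{0,a}\rangle=c_i$ for every $a$. For an assignment $x$ with point $i$ and profile $v$, it follows that
$$\langle r^*,x\rangle=\sum_{j=1}^L(v_j-v_0b_{i,j})Q^{-j}.$$
This vanishes on $\mathcal S_{i,0}$. On $\mathcal S_{i,\ell}$ with $\ell\ge1$, equation (2) bounds it by
$$Q^{-\ell}\Big(-g_\ell+\frac{2\rho_\ell}{Q-1}\Big)\le0.$$
On the other hand, $\langle r^*,q\rangle=\frac23Q^{-L}$. Since $|c_i|\le1/4$, we have $\|r^*\|_2\le h\sqrt n/8\le d/16$. The distance is thus at least $\frac{32}{3}Q^{-L}/d$ in sign coordinates, which implies the claim. ☐

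## 4. Lower Bounds via Simulation

In sign coordinates, a sampling query is a vector $r\in\mathbb R^n$ that gives weight $e^{\langle r,x\rangle}$ to each assignment $x$. We show that pieces protected by unseen locks have geometrically decreasing weights. Queries can then be answered while looking at very few hidden bits.

### 4.1. One Row

Fix $r$, a point $i$ and a row $j$, and put $t_a=\langle r,e^i_{j,a}\rangle$. Sort the columns by $t_a$, breaking ties by index. Let $H^+$ be the top $\lceil P/4\rceil$ columns and $H^-$ the bottom $\lceil P/4\rceil$ columns.

Call batch $\ell$ of this row *good for $r$* if it locks at least $10g_\ell$ columns of $H^+$ to $-1$, and at least $10g_\ell$ columns of $H^-$ to $+1$.

**Lemma 2.** For fixed $r$, and conditionally on the earlier batches, a batch fails to be good with probability at most $2h^{-8}$.

*Proof.* Given all preceding locks, the next lock is of the first type with probability at least $\frac12(\frac14-\frac1{16})>\frac1{11}$. By the Chernoff bound, fewer than $\Delta_\ell/22$ locks are of this type with probability at most $e^{-\Delta_\ell/88}\le h^{-8}$. The same holds for the second type, and $\Delta_\ell/22\ge10g_\ell$. ☐

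Let $Z_{j,\ell}(v)$ be the sum of $e^{\langle t,\sigma\rangle}$ over the rows $\sigma\in\{\pm1\}^P$ that have sum $v$ and obey batches $1,\dots,\ell-1$. The next lemma says that releasing a good batch more than pays for a small mean-zero change of the row sum.

**Lemma 3.** Suppose batch $\ell$ is good. Let $v$ be an even integer and $v'$ a random even integer, both in $[-P/8,P/8]$, with $\mathbb Ev'=v$ and $\mathbb E|v'-v|\le4g_\ell$. Then
$$\mathbb E\ln Z_{j,\ell}(v')\ge\ln Z_{j,\ell+1}(v)+\ln8.$$

*Proof.* Write $Z=Z_{j,\ell}$ and $g=g_\ell$. Let $t^+=\min_{a\in H^+}t_a$ and $t^-=\max_{a\in H^-}t_a$, and put $\tau=t^+-t^-\ge0$.

Consider a row counted by $Z(k)$, where $|k|\le P/8$. It has at least $7P/16$ negative entries. At least
$$7P/16-P/16-\lceil P/4\rceil\ge P/16$$
of them are unlocked and outside $H^-$. Flipping one of these multiplies the weight by at least $e^{2t^-}$, and each resulting row arises in at most $P$ ways. This and the symmetric argument give
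$$Z(k+2)\ge\tfrac1{16}e^{2t^-}Z(k),\qquad Z(k-2)\ge\tfrac1{16}e^{-2t^+}Z(k).$$
Iterating,
$$\ln Z(v')\ge\ln Z(v)+t^-(v'-v)-(\tau+\ln4)|v'-v|,$$
and so
$$\mathbb E\ln Z(v')\ge\ln Z(v)-4g(\tau+\ln4).\tag{3}$$

Next, form $10g$ disjoint pairs of columns from batch $\ell$. Each pair has a column of $H^+$ locked to $-1$ and a column of $H^-$ locked to $+1$. Take a row counted by $Z_{j,\ell+1}(v)$ and flip any subset of these pairs. The result is counted by $Z(v)$, and it determines both the original row and the subset. Each flipped pair multiplies the weight by at least $e^{2\tau}$. Hence
$$Z(v)\ge(1+e^{2\tau})^{10g}Z_{j,\ell+1}(v)\ge(2e^\tau)^{10g}Z_{j,\ell+1}(v).\tag{4}$$
By (3) and (4), the difference $\mathbb E\ln Z(v')-\ln Z_{j,\ell+1}(v)$ is at least $6g\tau+2g\ln2\ge\ln8$. ☐

### 4.2. One String

Let $W_i(z)$ be the total weight of $\mathcal S_i(z)$, and let $\Phi_i$ be the total weight of the fillers for $i$. For $z$ of length $\ell$,
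$$W_i(z)=\Phi_i\sum_{v\in V(z)}\prod_{j=0}^LZ_{j,\ell}(v_j).$$
Define
$$U_{i,\ell}=W_i(b_{i,1},\dots,b_{i,\ell-1},+1)+W_i(b_{i,1},\dots,b_{i,\ell-1},-1).$$
This quantity depends only on the first $\ell-1$ bits and batches of $i$. In both instances, it is an upper bound on the weight $W_{i,\ell}$ of the piece $\mathcal S_{i,\ell}$.

**Lemma 4.** Let $1\le\ell<L$. If batch $\ell$ is good in every row of $i$, then $U_{i,\ell+1}\le U_{i,\ell}/2$.

*Proof.* Write $\rho=\rho_\ell$, $\rho'=\rho_{\ell+1}$ and $g=g_\ell=\rho-\rho'$. Let $z$ be either of the two strings in the definition of $U_{i,\ell+1}$, and let $v\in V(z)$ have sign $\theta$. Then $v_j=\theta\rho'z_j$ for $j\le\ell$, and $|v_j|\le\rho'+g_{\ell+1}\le\rho$ for $j>\ell$.

Draw independent signs $\theta'$ and $\chi$ with
$$\mathbb E\theta'=\theta\rho'/\rho,\qquad\mathbb E\chi=(v_\ell+g)/\rho.$$
Both means lie in $[-1,1]$. Define
$$v'_j=\theta'\rho z_j\quad(j<\ell),\qquad v'_\ell=\chi\rho-g,\qquad v'_j=v_j\quad(j>\ell).$$
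Then $\mathbb Ev'=v$ and $v'\in V(z_1,\dots,z_{\ell-1},\chi\theta')$. All entries of $v$ and $v'$ are at most $2\rho_1\le P/8$ in absolute value.

We check that $\mathbb E|v'_j-v_j|\le4g$ for every $j$.

- For $j<\ell$, the variable $\theta z_j(v'_j-v_j)$ has mean zero and is at most $g$. Its mean absolute value is therefore at most $2g$.
- If $v_\ell=\rho'$, then $\chi=1$ and $v'_\ell=v_\ell$.
- If $v_\ell=-\rho'$, then $v'_\ell-v_\ell$ has mean zero and is at least $-2g$. Its mean absolute value is at most $4g$.

Jensen's inequality and Lemma 3 now give
$$\mathbb E\prod_jZ_{j,\ell}(v'_j)\ge\exp\Big(\sum_j\mathbb E\ln Z_{j,\ell}(v'_j)\Big)\ge8\prod_jZ_{j,\ell+1}(v_j).$$
Sum this over $v\in V(z)$. A given $v'$ can arise from at most two profiles $v$, one for each $\theta$. Thus $8W_i(z)\le2U_{i,\ell}$. Adding the inequalities for the two strings $z$ proves the lemma. ☐

### 4.3. The Simulator

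Algorithm 1 answers sampling queries by rejection, refining its envelope as it goes, in the spirit of adaptive rejection sampling (Gilks & Wild, 1992). It keeps a counter $k_i$ for each point, initially zero. The first $k_i$ bits of $b_i$ are *exposed*, as are the batches of $i$ numbered at most $k_i$. In the positive case, the simulator is also told $i^*$.

**Algorithm 1** Simulated answer to a query $r$

1. For every point $i$, set
$$M_{i,\ell}=\begin{cases}W_{i,\ell}&\text{if }0\le\ell\le k_i,\\ 2^{k_i+1-\ell}\,U_{i,k_i+1}&\text{if }k_i<\ell\le L.\end{cases}$$
2. Propose $(i,\ell)$ with probability proportional to $M_{i,\ell}$.
3. Set $k_i\leftarrow\max(k_i,\ell)$, exposing the corresponding bits and batches.
4. With probability $\min(1,W_{i,\ell}/M_{i,\ell})$, return an element of $\mathcal S_{i,\ell}$ drawn in proportion to its weight. Otherwise go to step 1.

Call one pass through these steps a *trial*. The *view* consists of the exposed data, the random draws used so far by the simulator and the querying algorithm, and $i^*$ in the positive case.

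Every step uses only exposed data. So, conditionally on the view, the unexposed bits are independent and uniform, and each sequence of locks continues with its original conditional law.

**Lemma 5.** Consider an algorithm making at most $N\le h^3$ sampling queries. For either random instance:

(a) Algorithm 1 exposes at most $8N$ bits of the strings in expectation;

(b) the simulated and true transcripts are within $2/h$ in total variation.

*Proof.* (a) Condition on the view before a trial. Put
$$A=\sum_i\sum_{\ell\le k_i}W_{i,\ell},\qquad B=\sum_{i:\,k_i<L}U_{i,k_i+1}.$$
The total proposal weight is at most $A+2B$. A proposal with $\ell\le k_i$ is always accepted. A proposal with $\ell=k_i+1$ is accepted with probability at least $1/2$, because the new uniform bit selects one of the two terms of $U_{i,\ell}$. The trial therefore succeeds with probability at least
$$\frac{A+B/2}{A+2B}\ge\frac14.$$
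Given that a trial exposes new bits of $b_i$, their number has a truncated geometric law with mean at most $2$. A query takes at most $4$ trials in expectation, so it exposes at most $8$ bits in expectation.

(b) Call a query *bad* if some batch that is unexposed when the query is made is not good for it. The query is determined by the view, and there are at most $h^2(L+1)(L-1)\le h^4$ batches. By Lemma 2, a bad query occurs with probability at most $2Nh^{-4}\le2/h$.

Now fix the entire instance and the past, and suppose that the current query is not bad. Counters only increase, so Lemma 4 applies throughout this query and gives $W_{i,\ell}\le M_{i,\ell}$ in every trial. Each trial then returns $x\in\mathcal S$ with probability
$$e^{\langle r,x\rangle}\Big/\sum_{i,\ell}M_{i,\ell}.$$
The denominator does not depend on $x$, so the eventual answer has exactly the law of the true oracle.

Consequently, switching from the simulator to the true oracle at the first bad query produces a true transcript. It agrees with the simulated transcript unless a bad query occurs. ☐

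### 4.4. Membership, Projection and Decomposition

**Theorem 1.** Let $d$ be even and sufficiently large, and let $2^{-\sqrt d}\le\delta\le d^{-2}$. There are a point $q\in(0,1)^d$ and a family of decision sets with smooth `dDNNF` circuits of size $O(d^3)$ such that:

- for each set $\mathcal S$ in the family, $q$ lies either in $\mathrm{conv}(\mathcal S)$ or at distance at least $\delta$ from it;
- every oracle algorithm that decides which case holds, with probability at least $2/3$ on each set, has cost $\Omega(\Lambda(\delta))$.

The implied constants are absolute.

*Proof.* We first show that, under (1), no algorithm of cost $N\le h^2L/32$ distinguishes $\mathcal S^+$ from $\mathcal S^-$. By Proposition 1, we may assume that it only samples, at the price of changing each acceptance probability by at most $1/100$.

Couple the positive and negative simulations by using the same strings, locks and random draws. They coincide until $(i^*,L)$ is proposed. That proposal makes $k_{i^*}=L$ in the negative simulation.

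By Lemma 5(a), the expected number of points that end with $k_i=L$ is at most $8N/L$. The point $i^*$ is independent of the negative simulation. So the two simulations differ with probability at most $8N/(Lh^2)\le1/4$. By Lemma 5(b), the true acceptance probabilities differ by at most
$$\frac14+\frac4h+\frac2{100}<\frac13.$$
A correct algorithm needs a difference of at least $1/3$.

It remains to choose the parameters. Put $m=\log(1/\delta)$ and $c=10^{-6}$, and set
$$K=\begin{cases}\lceil m/\log d\rceil&\text{if }m\le d^{1/4},\\ \lceil m\rceil&\text{otherwise,}\end{cases}\qquad L=\left\lfloor\frac{cm}{\log Q}\right\rfloor.$$
In both cases $K\ge2$ and $\log Q=\Theta(\log(m/\log d))$. Moreover $m/\log Q=\Omega(\log d)$, so $L\ge1$ and $h^2L=\Omega(\Lambda(\delta))$ for large $d$.

We verify (1) in each case.

- Suppose $m\le d^{1/4}$. The recursion gives $\rho_\ell+K\le(1+2/K)(\rho_{\ell+1}+K)$. Since $L/K\le c\log d$, we get $\rho_1\le(K+2)e^{2L/K}=O(d^{1/4+3c})$. Also $L\le d^{1/4}$, so the left side of (1) is $o(h)$.
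- Suppose $m>d^{1/4}$. Then $L\le4c\sqrt d/\log d$ and $2L+2<K$. Hence every $g_\ell$ equals $2$, and $\rho_1=2L+2$. The left side of (1) is at most $(1000c+o(1))\sqrt d$, whereas $h/16>\sqrt d/102$.

Finally, $Q^L\le\delta^{-1/2}$ and $d\le\delta^{-1/2}$, so $Q^{-L}/d\ge\delta$. Lemma 1 and Proposition 3 complete the proof. ☐

**Corollary 1.** Consider oracle algorithms that succeed with probability at least $2/3$ on decision sets with smooth `dDNNF` circuits of size $O(d^3)$, for large even $d$.

(a) Let $F$ be $\alpha$-strongly convex on $[0,1]^d$ in the Euclidean norm, and differentiable in the interior. For $2^{-\sqrt d}\le\epsilon/\alpha\le d^{-5}$, computing an $\epsilon$-projection has cost $\Omega(\Lambda(\epsilon/\alpha))$, even if no decomposition is required.

(b) Let $2^{-\sqrt d}\le\delta\le d^{-2}$. Given a point $q$ promised to lie in $\mathrm{conv}(\mathcal S)$, finding an explicit mixture of solutions whose mean is at distance less than $\delta$ from $q$ has cost $\Omega(\Lambda(\delta))$.

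*Proof.* (a) Apply Theorem 1 with $\delta=2\sqrt{\epsilon/\alpha}$. This value lies in the allowed range, and $\Lambda(\delta)=\Omega(\Lambda(\epsilon/\alpha))$. An $\epsilon$-projection $p$ satisfies $B_F(p,q)\le\epsilon$ on a positive instance. It satisfies $B_F(p,q)\ge\alpha\delta^2/2=2\epsilon$ on a negative one. It therefore decides the membership problem.

(b) Run the algorithm, within its call budget, on an instance of Theorem 1. By Carathéodory's theorem, reduce its output to at most $d+1$ vectors without changing the mean. Accept if the mean is at distance less than $\delta$ from $q$ and all these vectors pass model checking.

This test never accepts a negative instance, and it accepts a positive one with probability at least $2/3$. The extra $d+1$ calls are negligible because $\Lambda(\delta)=\Omega(d\log d)$. ☐

Part (a) covers the Euclidean, entropic and shifted entropic regularizers of Koriche (2018), all of which have $\alpha\ge1/2$. The SGD strategy of that paper asks for accuracy $d/(2T^2)$ at round $T$. When $T=d^k$ for a fixed $k\ge3$, Proposition 2 and Corollary 1 show that a projection routine with this accuracy has optimal cost $\Theta(d\log T)$.

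## 5. Conclusions

For projection routines that use a compiled circuit through its three inference oracles, the count $O(d^2\log(d/\epsilon))$ can be lowered by a factor of $d$. At accuracy $d^{-k}$ with fixed $k\ge5$, it can be lowered no further. Down to accuracy $2^{-\sqrt d}$, at most an additional factor $O(\log\log(1/\epsilon))$ can be saved. The sampling oracle and the existence of a small circuit do not change these limits.

Two questions remain open. The first is whether the factor $\log\log_d(1/\epsilon)$ can be removed from the lower bound. The second is whether the complexity keeps growing beyond $\log(1/\epsilon)=\sqrt d$, to nearly $d^2$ calls. Our construction stops there because it has only $O(\sqrt d)$ disjoint blocks per row.
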